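# The Value of Bio-marker Readings in Pooled Testing for Prevalence Estimation under Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pooled prevalence studies usually record whether each pool is positive, although the assay measures a bio-marker concentration. We study how much a budget-constrained tester could gain from exact readings and from sequential, overlapping, unequally weighted pools of independent specimens. Suppose that the load of an infected specimen has a density bounded below on some threefold range, and that its distribution is known up to a fixed positive relative error. For large budgets and no background noise, we prove that disjoint pools with binary outcomes are minimax optimal up to a factor that depends only on the nominal load distribution. With normal background noise, we prove a dilution limit that no design can circumvent. For normal loads with unknown mean, coefficient of variation of order $\nu\le1$, and no background noise, we determine the large-budget minimax error up to absolute constants. In that case, exact readings are worth a reduction of the cost per test by the factor $\nu^4$.

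**Keywords:** pooled testing, prevalence estimation, continuous test outcomes, dilution, robust design, minimax lower bounds.

## 1 Introduction

Surveillance programs must estimate disease prevalence with few tests. The standard remedy is to test specimens in pools [5, 15]. Nguyen, Bish and Bish [12] characterize the best single-stage design when a test costs $c_f$, a specimen costs $c_v$, and the budget is $B$. If the prevalence is known to be at most $\bar p$, their robust design has asymptotic variance of order

$$\bar p\,(c_v+\bar p\,c_f)/B. \tag{1}$$

Their test is perfect and binary. They identify two extensions as important: outcomes that depend on the bio-marker concentration of each infected specimen, and sequential pooling.

These extensions could change the problem completely. If every infected specimen had the same known load, one exact reading would count the infected specimens in a pool of any size, and the term involving $c_f$ in (1) would disappear. The question is whether such a gain survives when loads vary and their distribution is not known exactly.

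Zenios and Wein [17] and Nguyen, Bish and Aprahamian [11] show that continuous outcomes can improve prevalence estimation under a model of the bio-marker distribution. McMahan, Tebbs and Bilder [10] use such a model to correct for dilution. In the other direction, Brault, Mallein and Rupprecht [3] observe that widely varying loads prevent a single reading from counting the infected specimens in a pool. These studies evaluate particular designs. Overlapping pools can do more: $k+1$ generic exact readings determine a load vector with $k$ nonzero entries [9].

The lower bounds available in neighboring fields do not settle the question. Those for counting distinct elements and estimating correlations [4, 6, 7] count bits, and an exact reading has no bit limit. Those for adaptive sensing [2, 13] concern the recovery of a vector in noise. Those in [1] concern fixed matrices that must succeed on every vector.

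We prove limits that hold for all sequential pooling designs with exact readings, and hence for every assay whose outcome can be simulated from such readings. Under the assumptions of Section 2, the findings are as follows.

- **Dispersed loads (Theorems 1 and 2).** Fix a load distribution with finite variance and a density bounded below on some interval $[x,3x]$, such as a lognormal or gamma distribution. Suppose that it is known up to relative error $\eta$ and that there is no background noise. The minimax mean squared error has order $\bar pc_v/B+\bar p^2\min\{\eta^2,c_f/B\}$, with constants that depend only on that distribution. Once the budget covers $1/\eta^2$ tests, no design improves on the order (1).

- **Dilution (Theorem 1).** Suppose instead that each specimen carries normal background noise of variance $\sigma^2$, and let $\mu_2$ be the second moment of the load. The lower bound then behaves as though pool sizes were capped at $\mu_2/\sigma^2$.

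- **Concentrated loads (Theorem 3).** For normal loads with unknown mean, coefficient of variation of order $\nu\le1$, and no background noise, the large-budget minimax error has order $\bar p(c_v+\nu^4\bar pc_f)/B$. Disjoint pools tested in one stage attain this order.

To our knowledge, these are the first such lower bounds that hold near a fixed load distribution and allow exact, adaptively chosen readings.

Section 2 sets up the models, and Section 3 bounds the information in pooled readings. Section 4 gives the design results, Section 5 illustrates them, and Section 6 lists open questions. All proofs are in the Appendix.

## 2 Notation, Assumptions, and Models

### 2.1 Notation and Assumptions

Specimens are independent, and each is infected with probability $p=1-q$. The *load* $X_i$ of specimen $i$ is zero if it is uninfected, and has distribution $F$ otherwise. Each specimen also carries an independent *background* $\varepsilon_i\sim\mathcal N(0,\sigma^2)$, where $\sigma\ge0$ is known. Test $t$ mixes aliquots of sizes $w_{ti}\ge0$ and returns the exact *reading*

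$$Y_t=\sum_iw_{ti}(X_i+\varepsilon_i).$$

A *design* chooses each weight vector as a measurable function of the earlier readings and of independent randomization. It pays $c_f>0$ per test and $c_v>0$ per distinct specimen, and it never spends more than $B$. Reusing a specimen is free. A design can simulate thresholds, detection limits and measurement errors, so our lower bounds cover assays with these features.

The tester knows that $p\in[p_{LB},\bar p]$. We assume throughout that

$$0<p_{LB}\le\bar p/2,\qquad \bar p\le1/2,\qquad B\ge2(c_f+c_v/\bar p).$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Both are jointly convex, and $H^2\le D$.

### 2.2 Models for Pool Design Optimization

For a class $\mathcal F$ of load distributions, the *minimax risk* is

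$$R(\mathcal F)=\inf_{\text{design},\ \hat p}\ \ \sup_{p\in[p_{LB},\bar p],\ F\in\mathcal F}E(\hat p-p)^2 .$$

We study two classes.

**Calibration Model.** Given a nominal distribution $F_0$ on $(0,\infty)$ and $\eta\in[0,1]$, let
$$\mathcal F_\eta=\{F\ll F_0:\ |dF/dF_0-1|\le\eta\}.$$
The first two moments of $F_0$, possibly infinite, are $\mu_1$ and $\mu_2$.

**Normal Model.** Given $\mu_0>0$ and $\nu\in(0,1]$, let $\tau=\nu\mu_0$ and
$$\mathcal G_\nu=\{\mathcal N(\mu,\tau^2):\ \mu_0\le\mu\le2\mu_0\}.$$
Only the mean load is unknown here, and the coefficient of variation lies between $\nu/2$ and $\nu$. As in any normal model, loads can be negative.

## 3 Properties of the Information in Pooled Readings

One very large pool measures the population mean load almost exactly. We therefore compare populations with the same mean load and different prevalences. The bounds in this section hold for any finite number of specimens and do not depend on that number.

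### 3.1 Information under the Calibration Model

**Definition 1.** Let $\phi$ be the density of the absolutely continuous part of the law of $\log X$, for $X\sim F_0$. The *spread* of $F_0$ is
$$\omega=\int\phi_*(t)\,dt,\qquad \phi_*(t)=\operatorname*{ess\,inf}_{t\le u\le t+1}\phi(u).$$

We have $0\le\omega\le1$, and $\omega>0$ whenever the load density is bounded below by a positive constant on some interval $[x,3x]$. A lognormal distribution with logarithmic standard deviation $s$ has $\omega=2\Phi(-1/(2s))$, where $\Phi$ is the standard normal distribution function.

The first lemma is our main tool. It bounds the total sensitivity of $T$ exact readings to the individual specimens.

**Lemma 1.** Let $Z_1,\dots,Z_n$ be independent with density $f(z)\propto(1-z^2)^4$ on $(-1,1)$. Let $Q$ be the law of $T$ adaptively chosen linear measurements of $Z$, with real weights. Let $Q^{i,x}$ be their law when $Z_i$ is replaced by the constant $x$. For every real $x$,
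$$\sum_{i=1}^nH^2(Q,Q^{i,x})\le C(1+|x|)^2\,T.$$

The second lemma converts this sensitivity into a divergence bound. It is a Hellinger form of the argument of Hadar, Liu, Polyanskiy and Shayevitz [6].

**Lemma 2.** Let $(A_i,A_i')$, $i\le n$, be independent pairs of fair bits with correlation $\rho\in[0,1/2]$. Suppose that, given $(A,A')=(a,a')$, an observation has law $Q_{a,a'}$ with density $k_y(a)k'_y(a')$ relative to a common measure, where these laws do not depend on $\rho$. Let $\Delta_i$ be the largest value of $H^2$ between two of the four laws obtained from $Q_{A,A'}$ by resetting $(A_i,A_i')$. Then the marginal law $Q_\rho$ of the observation satisfies
$$D(Q_\rho\|Q_0)\le C\rho^2\sum_iE_\rho\Delta_i .$$

Define the *effective pool size*
$$M=\min\{1/\bar p,\ \mu_2/\sigma^2\},$$
with $M=1/\bar p$ when $\sigma=0$.

**Proposition 1.** For each $\rho\in[0,1/2]$ there is a distribution $F_\rho\in\mathcal F_{2\rho}$ with the following property. Put $p_\rho=\bar p(1-\rho\omega/3)$. For every design with at most $T$ tests, the divergence of the law of the data under $(p_\rho,F_\rho)$ from that under $(\bar p,F_0)$ is at most $C\rho^2\,\bar pM\,T$.

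### 3.2 Information under the Normal Model

The construction behind Proposition 1 replaces two loads by their sum and a zero, so it needs dispersed loads. Normal loads require a different argument.

**Proposition 2.** Let $\sigma=0$, $F=\mathcal N(\mu,\tau^2)$ and $a=\mu/\tau\ge1$. Vary $\theta=\log(p/q)$ while keeping $p\mu$ and $\tau$ fixed. For every design with at most $T\ge1$ tests, the Fisher information about $\theta$ is at most $Ca^4T$.

## 4 Pool Design Optimization

**Theorem 1.** For every $F_0$, $\eta\in[0,1]$ and $\sigma\ge0$,
$$R(\mathcal F_\eta)\ \ge\ c\left[\frac{\bar p\,c_v}{B}+\omega^2\min\Big\{\eta^2\bar p^2,\ \frac{\bar p\,c_f}{MB}\Big\}\right].$$

Two simple designs complement this bound. The *threshold design* tests $n=\lfloor B/(c_f+c_vm)\rfloor$ disjoint pools of size $m$, with unit weights. It records only the fraction $\hat\pi$ of positive pools, and reports
$$\hat p=\min\{\bar p,\ 1-(1-\hat\pi)^{1/m}\}.$$
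This is the design and estimator of [12], truncated at $\bar p$. The *single-pool design* spends the budget on one pool and divides the reading per specimen by $\mu_1$.

**Theorem 2.**

1. If $\sigma=0$, let $m=\lfloor1/\bar p\rfloor$ and call a nonzero reading positive. If $\sigma>0$, suppose that infected loads are at least $x_0>0$ and that
$$m=\big\lfloor\min\{1/\bar p,\ x_0^2/(8\sigma^2L)\}\big\rfloor\ge1,\qquad L=\log\frac{B}{\bar p\,c_f},$$
and call a reading positive if it is at least $x_0/2$. In either case, the threshold design has mean squared error at most $45\,\bar p\,(c_v+c_f/m)/B$ for all $p\le\bar p$.

2. If $\sigma=0$ and $\kappa=\mu_2/\mu_1^2$ is finite, the single-pool design has mean squared error at most $\eta^2\bar p^2+4\kappa\bar pc_v/B$ over $\mathcal F_\eta$.

**Corollary 1.** Suppose that $\omega>0$.

1. If $\sigma=0$, $\eta>0$ and $B\ge c_f/\eta^2$, the threshold design is minimax optimal over $\mathcal F_\eta$ within the factor $C/\omega^2$.

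2. If $\sigma=0$ and $\mu_2<\infty$, then, with constants depending only on $\omega$ and $\kappa$,
$$R(\mathcal F_\eta)\asymp\bar pc_v/B+\bar p^2\min\{\eta^2,\ c_f/B\}.$$

3. If $\sigma>0$, $\mu_2<\infty$, the conditions of Theorem 2(1) hold, and $\eta^2\ge c_f/(\bar pMB)$, the threshold design is minimax optimal within the factor $CL\mu_2/(\omega x_0)^2$.

The factor in Part 1 does not depend on the prevalence, the costs or the budget. Part 2 shows that calibration to relative accuracy $\eta$ is worth on the order of $1/\eta^2$ tests.

When loads are concentrated, exact readings give a large gain even without calibration.

**Theorem 3.** Let $\sigma=0$ and $\nu\in(0,1]$. Then
$$B\,R(\mathcal G_\nu)\ge c\,\bar p\,(c_v+\nu^4\bar p\,c_f),\qquad
\limsup_{B\to\infty}B\,R(\mathcal G_\nu)\le C\,\bar p\,(c_v+\nu^4\bar p\,c_f).$$
The upper bound is attained by a single-stage design with disjoint pools and unit weights.

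For small $\nu$, that design uses one large pool to estimate $p\mu$. To estimate $\mu$, it uses pools that contain on the order of $\nu^{-2}$ infected specimens when $p=\bar p$. Their readings still cluster near multiples of $\mu$. Each such test thus supplies on the order of $\nu^{-2}$ observations of the load, each with relative variance of order $\nu^2$. This explains the fourth power.

## 5 Case Study: West Nile Virus Surveillance Costs

We use the values in [12]: $c_f=\$72$, $c_v=\$4$, $B=\$8{,}160$ and $\bar p=0.09$, with $\sigma=0$. The threshold design is $(m,n)=(11,70)$, and the robust design of [12] is $(12,68)$. At $p=\bar p$, both have asymptotic variance $1.78\times10^{-4}$.

The single-pool design uses 2,022 specimens. With perfect calibration, its variance is $(\kappa p-p^2)/2022$. Table 1 evaluates this for three illustrative lognormal distributions, which are not fitted to mosquito data.

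**Table 1:** The perfectly calibrated single-pool design at $p=0.09$.

| Logarithmic standard deviation | 0.5 | 1 | 2 |
|---|---|---|---|
| Spread $\omega$ | 0.32 | 0.62 | 0.80 |
| Variance $\times10^4$ | 0.53 | 1.17 | 24.3 |

The single pool is better in the first two cases, but its advantage is fragile. If the mean load differs from its nominal value by 15%, the squared bias alone exceeds $1.78\times10^{-4}$. This agrees in scale with the crossover $\eta=\sqrt{c_f/B}\approx0.09$ in Corollary 1. The constants in our lower bounds are not optimized, so they do not certify numerical optimality at this budget.

## 6 Conclusions and Future Research Directions

For dispersed loads and no background noise, imperfect knowledge of the load distribution eventually limits the combined benefit of exact readings and sequential pooling to a constant factor. For normal loads with unknown mean, the benefit follows a fourth-power law.

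Three questions remain. We do not determine the sharp constants at a given load distribution. Our dilution bounds match only up to the factor in Corollary 1(3), and only for loads bounded away from zero. Finally, the fourth-power lower bound is proved for normal loads, and its extension to narrow, compactly supported distributions is open.

# Appendix

## Appendix A: Summary of Notation

| Symbol | Meaning |
|---|---|
| $T,\ N$ | Numbers of tests and specimens |
| $\eta,\ \omega$ | Calibration error and spread of $F_0$ |
| $\sigma,\ M$ | Background standard deviation and effective pool size |
| $W(y)$ | Matrix whose rows are the weights used when the readings are $y$ |
| $P$ | Orthogonal projection onto the row space of a weight matrix |

## Appendix B: Supporting Results

A feasible design makes at most $T=\lfloor B/c_f\rfloor$ tests on at most $N=\lfloor B/c_v\rfloor$ specimens. We label the specimens in order of first use and add empty tests, so that both numbers are fixed. In proving information bounds, we condition on the randomization and treat the design as deterministic. The next two lemmas are standard.

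**Lemma 3.** Let $Y$ consist of $T$ adaptive linear measurements of a vector with Lebesgue density $\psi$, and let $E_y=\{z:W(y)z=y\}$.

1. Given $Y=y$, the vector has density proportional to $\psi$ on $E_y$.
2. Along $y$, the conditional law of each reading given the earlier ones is the same as for the fixed matrix $W(y)$.
3. On the set where $W(y)$ has rank $T$, the density of $Y$ is $\det(WW^\top)^{-1/2}\int_{E_y}\psi$.

*Proof.* Use induction on the tests. Given the earlier readings, the next row is fixed. If it is spanned by the earlier rows, its reading is determined. Otherwise, apply Fubini's theorem on the current affine subspace, along the component of the row orthogonal to the earlier rows. In the full-rank case, the lengths of these components have product $\det(WW^\top)^{1/2}$. □

**Lemma 4** (Le Cam; see [16, Chapter 2]). Suppose that two populations have prevalences differing by $\Delta$ and give laws of the data within total variation distance $1/2$. Then every estimator has mean squared error at least $\Delta^2/16$ under one of them. By Pinsker's inequality, a divergence of at most $1/2$ suffices.

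## Appendix C: Proofs

### Proof of Lemma 1

Since $H^2\le2$, we may assume that $T<n$. By sequential Gram–Schmidt orthogonalization, we may also assume that the rows are orthonormal. A redundant row is replaced by any new orthogonal unit vector, which loses no information.

Let $v=-\log f$, $g=(v'(Z_k))_k$, $h(z)=(1-|z|)^{-2}$ and $h_k=h(Z_k)$. Then $h\ge1$, $|v'|\le4h$, $0\le v''\le8h$ and $Eh_k<\infty$. Put
$$K=E\sum_kP_{kk}h_k,\qquad\text{so that } T\le K<\infty .$$

*Step 1: two identities.* Let $u$ be either of the vector fields $g$ and $Z-x\mathbf 1$. Its product with the joint density is $C^1$ and compactly supported. Integration by parts on $\mathbb R^n$ gives $E\langle g,u\rangle=E\operatorname{tr}\nabla u$. Integration by parts on each $E_y$, where $P$ is constant, gives $E\langle g,(I-P)u\rangle=E\operatorname{tr}((I-P)\nabla u)$. Subtracting,
$$E\langle Pg,Z-x\mathbf1\rangle=T,\qquad E|Pg|^2=E\sum_kP_{kk}v''(Z_k)\le8K. \tag{2}$$

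*Step 2: a bound in terms of $K$.* Suppose that $P_{ii}<1$. Orthogonal projection of $z\in E_y$ onto $E_y\cap\{z_i=x\}$ moves each coordinate $k\ne i$ by
$$\delta_k=(z_i-x)P_{ik}/(1-P_{ii}).$$
Deleting column $i$ of $W$ leaves Gram determinant $1-P_{ii}$. By Lemma 3, the density of $Q^{i,x}$ at $y$ is
$$(1-P_{ii})^{-1/2}\int_{E_y\cap\{z_i=x\}}\prod_{k\ne i}f(z_k)=\int_{E_y}f(z_i)\prod_{k\ne i}f(z_k+\delta_k).$$
The equality holds because $z_i$ changes at rate $\sqrt{1-P_{ii}}$ along the direction of projection.

Define $R_i=\prod_{k\ne i}f(Z_k+\delta_k)/f(Z_k)$, with $R_i=0$ if $P_{ii}=1$. The Cauchy–Schwarz inequality on $E_y$ gives
$$\tfrac12H^2(Q,Q^{i,x})\le E\big(1-\sqrt{R_i}\big).$$

Put $b=1+|x|$ and
$$\xi_i=(Z_i-x)(Pg)_i,\qquad D_i=b^2\Big(\sum_kP_{ik}^2h_k+(Pg)_i^2\Big).$$
Then $|\xi_i|\le\sqrt{D_i}$ and $P_{ii}\le D_i$.

If $D_i\le1/16$, then $|\delta_k|\le2b|P_{ik}|\le(1-|Z_k|)/2$. Taylor's formula therefore gives
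$$-\log R_i\le\sum_{k\ne i}\delta_kg_k+64D_i=\frac{\xi_i-(Z_i-x)P_{ii}g_i}{1-P_{ii}}+64D_i .$$
Since $1-\sqrt{R_i}\le-\frac12\log R_i$,
$$1-\sqrt{R_i}\le\xi_i/2+C(D_i+bP_{ii}h_i).$$
This also holds when $D_i>1/16$, because the left side is at most $1$ and $|\xi_i|\le4D_i$. Sum over $i$, using $\sum_iP_{ik}^2=P_{kk}$ and (2), to obtain
$$\sum_iH^2(Q,Q^{i,x})\le Cb^2K. \tag{3}$$

*Step 3: $K\le CT$.* Let $m_i(x)$ be the mean of $P_{ii}$ under $Q^{i,x}$. Since $0\le P_{ii}\le1$, the triangle inequality in $L^2$ gives
$$\sqrt{m_i(x)}\le\sqrt{EP_{ii}}+H(Q,Q^{i,x}).$$
By (3), there is an absolute $C_1$ such that $\sum_im_i(x)\le C_1K$ for $|x|<1$. Splitting the definition of $K$ according to whether $h_k\le\lambda$, we get
$$K\le\lambda T+C_1K\int_{\{h>\lambda\}}h(x)f(x)\,dx .$$
For a sufficiently large absolute $\lambda$, the last term is at most $K/2$. Thus $K\le2\lambda T$, and (3) completes the proof. □

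### Proof of Lemma 2

Write $Y$ for the observation, and compute mutual informations under correlation $\rho$. Under correlation zero, $A$ and $A'$ are independent given $Y$. The chain rule for divergence therefore gives
$$D(Q_\rho\|Q_0)\le I(A;A')-I(A;A'\mid Y).$$
Put $V_i=(A_{<i},A'_{>i},Y)$. The chain rule for mutual information gives
$$I(A;A'\mid Y)\ge\sum_iI(A_i;A_i'\mid V_i).$$

Given $V_i$, the sums over $A_{>i}$ and over $A'_{<i}$ factor. Hence the conditional law of $(A_i,A_i')$ is its prior law multiplied by a function of each bit. Let $\alpha_i$ and $\beta_i$ be the conditional means of $2A_i-1$ and $2A_i'-1$. When both lie in $(-1,1)$, the conditional odds ratio is still $((1+\rho)/(1-\rho))^2$.

A $2\times2$ table is a smooth function of its margins and its odds ratio. Its mutual information $j(\alpha,\beta,\rho)$ is thus smooth on $(-1,1)^3$. It is nonnegative and vanishes at $\rho=0$, so $j/\rho^2$ is smooth as well. It is also even in $(\alpha,\beta)$. Consequently,
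$$j(0,0,\rho)-j(\alpha,\beta,\rho)\le C\rho^2(\alpha^2+\beta^2)$$
for $|\alpha|,|\beta|,\rho\le1/2$. For all other margins the same inequality follows from $j(0,0,\rho)\le\rho^2$ and the nonnegativity of mutual information. Hence
$$D(Q_\rho\|Q_0)\le C\rho^2\sum_iE(\alpha_i^2+\beta_i^2).$$

By Jensen's inequality, $E\alpha_i^2$ can only increase if we also condition on all the other pairs. Given those pairs, $A_i$ is fair. Let $\ell_0$ and $\ell_1$ be the densities of $Y$ given its two values. The mean square of the posterior mean of $2A_i-1$ is
$$\frac12\int\frac{(\ell_1-\ell_0)^2}{\ell_1+\ell_0}\le H^2(\ell_0,\ell_1)\le\Delta_i,$$
where the last step uses convexity. The same argument applies to $\beta_i$. □

### Proof of Proposition 1

*Step 1: the populations.* Let $K_t$ be the law of $e^t(7+Z)/6$, with $Z$ as in Lemma 1. Both $K_t$ and $K_t*K_t$ are supported in $[e^t,e^{t+1}]$. On the logarithmic scale, they are translates by $t$ of two fixed densities on $[0,1]$. Definition 1 therefore gives
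$$\Gamma:=\tfrac13\int\phi_*(t)\,(2K_t+K_t*K_t)\,dt\le F_0,\qquad \int\phi_*(t)e^{2t}dt\le\mu_2 . \tag{4}$$

Generate each specimen as follows. With probability density $\frac43\bar p\,\phi_*(t)$, it is *active* with scale $t$. It then has load
$$\tfrac16e^t\,[A(7+Z)+A'(7+Z')],$$
where $A,A'$ are fair bits with correlation $\rho$, and $Z,Z'$ are independent with density $f$. Otherwise the specimen is *inactive*, and its load is drawn from the normalization of
$$(1-\bar p-\bar p\omega/3)\,\delta_0+\bar p\,(F_0-\Gamma).$$

The resulting load law is
$$(1-\bar p)\delta_0+\bar pF_0+\tfrac13\rho\bar p\int\phi_*(t)\,(\delta_0-2K_t+K_t*K_t)\,dt .$$
Its prevalence is $p_\rho$. By (4), the law $F_\rho$ of an infected load satisfies
$$1-\rho\le\frac{dF_\rho}{dF_0}\le\frac{1+\rho}{1-\rho/3}\le1+2\rho .$$

*Step 2: two parties.* Condition on the active set, the scales and the inactive loads. Their joint law does not depend on $\rho$, so it suffices to bound the average conditional divergence. The design still chooses its weights from the readings alone.

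Split each background into two independent normal parts of variance $\sigma^2/2$. Give the variables $A_i$, $Z_i$ and the first parts to one party. Give $A_i'$, $Z_i'$ and the second parts to another. At each test, each party announces its contribution to the reading. These announcements determine the readings.

The parties' private variables are independent given the bits. So, given the bits and the earlier announcements, the law of an announcement depends only on the sender's bits and those announcements. Dominate each such kernel by its sum over the sender's possible bit strings. The density of all the announcements then has the product form required by Lemma 2. It remains to show that
$$E\sum_{i\text{ active}}\Delta_i\le CT\min\{1,\ \bar p\mu_2/\sigma^2\}=C\bar pMT. \tag{5}$$

*Step 3: the first bound in (5).* Fix all the bits, the backgrounds and $Z'$. The first party then makes $T$ adaptive linear measurements of $(Z_i)_{A_i=1}$, up to known additive terms. Changing $A_i$ from 1 to 0 has the same effect as setting $Z_i=-7$.

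By Lemma 1 and convexity, for every bit configuration, the sum of $H^2$ over all single changes from 1 to 0 is at most $CT$. This holds for both parties.

View the four values of $(A_i,A_i')$ as the corners of a square. Then $\Delta_i$ is at most twice the sum of $H^2$ over its edges. Each edge is a change from 1 to 0, and each corner has probability at least $1/8$. Hence $E\sum_i\Delta_i\le CT$.

*Step 4: the second bound in (5).* Let $\sigma>0$. Fix both parties' load contributions from all specimens other than $i$. The corner $(0,0)$ gives the same law of announcements as an inactive specimen $i$ with zero load. Any other corner shifts coordinate $i$ of each party's vector by at most $\frac43e^{t_i}$.

Orthonormalize the rows in $\mathbb R^N$. The announcements are then conditionally normal with variance $\sigma^2/2$. Given $Z_i$ and $Z_i'$, the chain rule bounds the divergence of the unshifted law from the shifted law by $Ce^{2t_i}\sigma^{-2}EP_{ii}$, with the expectation taken under the unshifted law.

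Now use $H^2\le D$, convexity and the triangle inequality, and average over the other specimens. This gives
$$E[\Delta_i;\ i\text{ active}]\le\frac{C\bar p}{\sigma^2}\int\phi_*(t)e^{2t}dt\;E[P_{ii}\mid X_i=0].$$
Since $\Pr(X_i=0)\ge1/2$, the last factor is at most $2EP_{ii}$. Summing over $i$, with (4) and $\operatorname{tr}P\le T$, proves (5). □

### Proof of Proposition 2

Rescale so that $\tau=1$. Let $S$ be the infected set, and write its loads as $a+G_i$, with $G$ standard normal. Add a first test $Y_0$ that contains all $N$ specimens with unit weights. This can only increase the information.

Since $da/d\theta=-qa$, the score of the complete data is
$$U=\sum_ie_i-qa\Lambda,\qquad e_i=1_{\{i\in S\}}-p,\qquad\Lambda=\sum_{i\in S}G_i=Y_0-a|S| .$$
The information in the readings is $E(E[U\mid Y])^2$. It is at most $E(U-J)^2$ whenever $E[J\mid Y]=0$. We construct such a $J$ by removing infected specimens while holding the readings fixed. The second-moment calculation is modeled on the discrete Skorokhod isometry [14]. All $O(\cdot)$ constants in this proof are absolute.

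*Step 1: removing a specimen.* Let $Q_S$ be the law of $Y$ given $S$. Let $W_S$ consist of the columns of $W(y)$ indexed by $S$, and let $P$ project onto its row space. Put $\gamma=W_S^+(y-aW_S\mathbf1)$, where $+$ denotes the pseudoinverse.

Given $S$ and $Y$, we have $G\sim\mathcal N(\gamma,I-P)$ by Lemma 3. Together with the added test, this gives
$$P\mathbf1=\mathbf1,\qquad E\sum_{i\in S}\gamma_i=0,\qquad E|\gamma|^2=E\operatorname{tr}P\le T+1. \tag{6}$$

On $\{P_{ii}<1\}$, column $i$ is spanned by the other columns of $W_S$. The rows of $W_S$ and $W_{S-i}$ then satisfy the same linear relations. At each test, the conditional laws under $Q_S$ and $Q_{S-i}$ are thus either the same point mass or both nondegenerate normal. By Lemma 3, their likelihood ratio on this set is the one for the fixed matrix $W(y)$.

For a fixed matrix, removing $i$ amounts to conditioning on $G_i=-a$. Bayes' formula gives
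$$L_i:=\frac{dQ_{S-i}}{dQ_S}=(1-P_{ii})^{-1/2}\exp\Big(\frac{a^2}2-\frac{(a+\gamma_i)^2}{2(1-P_{ii})}\Big). \tag{7}$$
A superscript $i$ will denote evaluation at $S-i$ with the same readings. Normal conditioning gives
$$\gamma_j^i=\gamma_j+P_{ij}r_i,\qquad P^i_{jj}=P_{jj}+\frac{P_{ij}^2}{1-P_{ii}},\qquad r_i:=\frac{a+\gamma_i}{1-P_{ii}} . \tag{8}$$

*Step 2: the correction $J$.* For $i\in S$, define
$$d_i^2=a^2(P_{ii}+\gamma_i^2),\qquad u_i=(1-16d_i^2)_+,\qquad b_i=u_iL_ir_i .$$
Any product containing a vanishing $u_i$ is taken to be zero. Let $J=\sum_iJ_i$, where
$$J_i=qu_iL_i\ \ \text{if } i\in S,\qquad J_i=-p\,u_i(S+i,Y)\ \ \text{if } i\notin S .$$

Since $p\Pr(S-i)=q\Pr(S)$, equation (7) gives, for integrable $\varphi$,
$$E[J_i\,\varphi(S,Y)]=qE\big[1_{\{i\in S\}}u_iL_i\{\varphi(S,Y)-\varphi(S-i,Y)\}\big]. \tag{9}$$
In particular, $E[J\mid Y]=0$ and $EJ_ie_j=0$ for $i\ne j$. Also
$$EJ\Lambda=-qa\,E\sum_{i\in S}u_iL_i,\qquad E[\Lambda\mid S]=0,\qquad E\Lambda^2=E|S|.$$
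Therefore
$$E(U-J)^2=\sum_iE(e_i-J_i)^2+\sum_{i\ne j}EJ_iJ_j+q^2a^2E\Big[|S|-2\sum_{i\in S}u_iL_i\Big]. \tag{10}$$

If $d_i<1/4$, then (7) gives $\log L_i=-a\gamma_i+O(d_i^2)$. It follows that
$$\begin{aligned}
u_iL_i&=1+O(d_i), & u_i^2L_i(1-L_i)&=a\gamma_i+O(d_i^2),\\
b_i&=a+O(ad_i), & a\,u_iL_i(r_i-a)&=a\gamma_i+O(d_i^2).
\end{aligned}\tag{11}$$
These relations also hold if $d_i\ge1/4$, since then $u_i=0$ and $|a\gamma_i|\le d_i\le4d_i^2$. By (6), $E\sum_{i\in S}d_i^2=O(a^2T)$.

*Step 3: diagonal terms.* By (9),
$$E(e_i-J_i)^2=qE\big[1_{\{i\in S\}}\{(1-u_iL_i)^2+p\,u_i^2L_i(1-L_i)\}\big].$$
By (6) and (11), the sum of these terms is $O(a^2T)$.

*Step 4: pair terms.* Fix $S\ni i,j$, and collect the contributions of $S$, $S-i$, $S-j$ and $S-i-j$ to $EJ_iJ_j$. Each vanishes unless columns $i$ and $j$ are both spanned by the columns in $S-i-j$. For the contribution of $S$ itself, this follows from (8), because $P_{ii},P_{jj}<1/16$ there.

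On this event, let $L_{ij}=L_iL_j^i=L_jL_i^j$. Changing measure to $Q_S$ shows that $EJ_iJ_j$ is $q^2$ times the expectation, over this event and $\{i,j\in S\}$, of
$$u_iu_jL_iL_j-L_{ij}\big(u_iu_j^i+u_i^ju_j-u_i^ju_j^i\big).$$
This expression equals
$$u_iu_j(L_iL_j-L_{ij})+L_{ij}(u_i-u_i^j)(u_j-u_j^i). \tag{12}$$

It vanishes unless $\min(d_i,d_i^j)<1/4$ and $\min(d_j,d_j^i)<1/4$. In that case, (8) shows that $P_{ii}$, $P_{jj}$ and $|P_{ij}|$ are less than $1/(16a^2)$. It also gives
$$a|\gamma_i|\le\tfrac14+\tfrac1{15}(1+a|\gamma_j|),$$
and the same inequality with $i$ and $j$ exchanged. Thus $\gamma_i$ and $\gamma_j$ are $O(1/a)$, $r_i$ and $r_j$ are $O(a)$, and the likelihood ratios in (12) are bounded.

Substituting (8) into (7) and into the definition of $u$ now gives
$$\log(L_j^i/L_j)=-P_{ij}r_ir_j+O(a^2P_{ij}^2),\qquad |u_i-u_i^j|+|u_j-u_j^i|=O(a^2|P_{ij}|).$$
So (12) equals $P_{ij}b_ib_j+O(a^4P_{ij}^2)$. In the excluded cases $b_ib_j=0$, so this holds there too. Since $\sum_{i,j}P_{ij}^2\le T+1$ and $P_{ii}b_i^2\ge0$,
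$$\sum_{i\ne j}EJ_iJ_j\le q^2E[b^\top Pb]+O(a^4T).$$

*Step 5: cancellation.* Because $P\mathbf1=\mathbf1$,
$$b^\top Pb+a^2|S|-2a^2\sum_{i\in S}u_iL_i=|P(b-a\mathbf1)|^2+2a\sum_{i\in S}u_iL_i(r_i-a).$$
By (11), the right side is at most $Ca^2\sum_id_i^2+2a\sum_i\gamma_i$. By (6), its expectation is $O(a^4T)$. Substitution in (10) completes the proof. □

### Proof of Theorem 1

First keep $F=F_0$, and compare the prevalences $\bar p$ and $\bar p-\frac12\sqrt{\bar p/N}$. Both are admissible, because $N\bar p\ge1$. Even if all $N$ infection statuses are observed, the divergence is at most $1/2$. Lemma 4 gives
$$R\ge\frac{\bar p}{64N}\ge\frac{\bar p\,c_v}{64B}. \tag{13}$$

Next apply Proposition 1 with $\rho=\min\{\eta/2,\ c_1(\bar pMT)^{-1/2}\}$. Both populations are admissible. For a small absolute $c_1$, the divergence is at most $1/2$. Lemma 4 gives $R\ge(\bar p\rho\omega/3)^2/16$. Averaging this bound with (13), and using $T\le B/c_f$, proves the theorem. □

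### Proof of Theorem 2

**Part 1.** A pool is misclassified with probability at most $\epsilon$, where $\epsilon=0$ if $\sigma=0$. If $\sigma>0$, we may take
$$\epsilon=e^{-x_0^2/(8m\sigma^2)}\le e^{-L}\le\bar p/n .$$
With $\pi(p)=1-(1-p)^m$, we then have
$$E(\hat\pi-\pi(p))^2\le(m\bar p+\epsilon)/n+\epsilon^2\le3m\bar p/n .$$
On $[0,\bar p]$, $\pi'\ge m(1-\bar p)^{1/\bar p-1}\ge m/e$. The mean squared error is therefore at most $3e^2\bar p/(mn)$. Finally, $n\ge B/(2(c_f+c_vm))$ and $6e^2<45$.

**Part 2.** The pool contains $\lfloor(B-c_f)/c_v\rfloor\ge B/(2c_v)$ specimens. Every $F\in\mathcal F_\eta$ has mean within $\eta\mu_1$ of $\mu_1$ and second moment at most $2\mu_2$. So the absolute bias is at most $\eta\bar p$, and the variance is at most $4\kappa\bar pc_v/B$. □

### Proof of Corollary 1

Compare Theorems 1 and 2. For Parts 1 and 2, use $1/m\le2\bar p=2/M$. For Part 3, use $1/m\le16L\mu_2/(x_0^2M)$. □

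### Proof of Theorem 3

*Lower bound.* Bound (13) holds with $\mu$ fixed. Now consider the path $\mu=\mu_0\bar p/p$, for $p\in[\bar p/2,\bar p]$. Along it, $1\le a\le2/\nu$ and $d\theta/dp\le4/\bar p$.

By Proposition 2 and the Cauchy–Schwarz inequality, the probability of any event determined by the data has derivative in $p$ bounded in absolute value by $C\sqrt T/(\nu^2\bar p)$. Two points of the path whose prevalences differ by $c\bar p\nu^2/\sqrt T$ therefore satisfy the hypothesis of Lemma 4. This gives
$$R\ge c\,\nu^4\bar p^2/T\ge c\,\nu^4\bar p^2c_f/B.$$

*Upper bound.* If $\nu>1/(2\pi)$, Theorem 2(1) suffices, since a pool containing an infected specimen has a nonzero reading almost surely.

Otherwise, rescale so that $\tau=1$. The mean load is then $a\in[a_0,2a_0]$, where $a_0=1/\nu\ge2\pi$. Test three disjoint collections of specimens:

- $\lfloor B^{3/4}\rfloor$ individual specimens;
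- one pool of $N_1=\lfloor B/(3c_v)\rfloor$ specimens;
- $n=\lfloor B/(3(c_f+c_vm))\rfloor$ pools of size $m=\lceil a_0^2/(4\pi^2\bar p)\rceil$.

This is feasible for large $B$. The remainders below are uniform in $(p,a)$. They may depend on the fixed model parameters.

From the individual tests, let $\tilde p$ be the fraction of nonzero readings, and let $\tilde a$ be their mean (or $a_0$ if there are none). Project both onto their known ranges. The error $\Delta=|\tilde p-p|+|\tilde a-a|$ satisfies $E\Delta^4=O(B^{-3/2})$.

We refine $\tilde a$ with a periodic statistic, in the spirit of Kendall [8]. A pool of size $m$ with $K$ infected specimens has reading $Y\sim\mathcal N(aK,K)$. Hence
$$E\sin(2\pi Y/\alpha)=E\big[\sin(2\pi aK/\alpha)\,e^{-2\pi^2K/\alpha^2}\big].$$
At $\alpha=a$, this mean is zero and has derivative $-s(p,a)$, where
$$s(p,a)=\frac{2\pi}aE\big[Ke^{-2\pi^2K/a^2}\big]\ge\frac{2\pi mp}{a}\,e^{-2\pi^2(1+(m-1)p)/a^2}\ge\frac{2\pi mp}{ea}.$$
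The first inequality is Jensen's inequality for the size-biased binomial distribution. Also,
$$\operatorname{Var}\sin(2\pi Y/a)\le(2\pi/a)^2E(Y-aK)^2=(2\pi/a)^2mp .$$

Let $\hat a$ be the projection onto $[a_0,2a_0]$ of
$$\tilde a+\frac1{n\,s(\tilde p,\tilde a)}\sum_{j=1}^n\sin(2\pi Y_j/\tilde a).$$
Given the individual tests, Taylor's formula shows that this expression has bias $O(\Delta^2)$ and variance at most $(e^2/(mp)+O(\Delta))/n$. Thus
$$E(\hat a-a)^2\le\frac{e^2}{nmp}+o(1/B).$$

Let $\bar X$ be the reading per specimen of the large pool, and report $\hat p=\bar X/\hat a$. The variable $\bar X$ is independent of $\hat a$, has mean $pa$, and has variance at most $5pa_0^2/N_1$. Therefore
$$E(\hat p-p)^2\le\frac{5\bar p}{N_1}+\frac{e^2\bar p}{a_0^2\,nm}+o(1/B).$$
Substituting $N_1$, $n$ and $m$ gives
$$\limsup_{B\to\infty}B\,R(\mathcal G_\nu)\le16\,\bar p\,c_v+12\pi^2e^2\,\nu^4\bar p^2c_f .\qquad\square$$
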